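# Sampling Complexity of Low-Pass Filtering on Phase-Free Quantum States

Claude

*Autonomous unpublished manuscript*

**Abstract.** Coherent low-pass filtering has been suggested as a regularizer for quantum generative models. A recent analysis concludes that such a magnitude filter can only pass on a quantum-classical separation that its input already has. We test this conclusion on the Boolean hypercube, using uniform superpositions over linear codes as inputs. These states are classically samplable, and both their amplitudes and their spectra are nonnegative. At constant post-selection probability, we classify low-pass profiles by the worst-case size of a classical circuit that samples the output. Unless the polynomial hierarchy collapses, a continuous profile can be sampled efficiently to exponentially small error if and only if it is a mixture of decaying exponentials. This excludes the Gaussian. At inverse-polynomial error, a piecewise smooth profile with a jump in any derivative is exactly as hard as sampling commuting (IQP) quantum circuits. At small constant error, continuous profiles are easy and discontinuous ones are hard, unless IQP circuits with $t$ gates can be sampled at cost $2^{O(\sqrt t\log t)}$. Under these assumptions, attenuation alone creates a separation.

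## I. Introduction

A quantum generative model can be modified before it is measured. Belis et al. [1] propose to use this freedom for regularization, by Fourier transforming the state and damping its high frequencies. Damping requires post-selection, and they point to unitary phase masks as an alternative. Born machines with a built-in spectral bias have since been developed further [2].

Roth [3] asks whether coherent filtering achieves anything beyond classical post-processing. At a fixed post-selection probability, he finds that a magnitude filter either leaves few Fourier modes or attenuates no fixed frequency. He further concludes, on the cyclic group and for low-degree and broadband inputs on the hypercube, that any separation is inherited from the input. Phase filters would then be the only diagonal operations with quantum power of their own. As he notes, his comparison is with kernel smoothing and not with general classical simulation.

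In this work, we determine how far the second conclusion extends to general classical simulation. We use inputs that have nothing to pass on, namely uniform superpositions over linear codes. Every filter passes the classicality tests of Ref. [3] on these states. We nevertheless find that the output can be hard to sample, and that the shape of the filter decides when. As the allowed error shrinks from constant to inverse-polynomial to exponentially small, the deciding property changes from continuity to smoothness to complete monotonicity. Each lower bound rests on a complexity assumption, and the last two levels concern piecewise smooth and continuous profiles, respectively. At the finest level, the bit-flip filter studied in Ref. [3] and its mixtures are the only continuous profiles that remain classical, unless the polynomial hierarchy collapses.

The closest earlier hardness results weight a code by a complex phase. This defines IQP circuits [4–6] and underlies the hardness of approximating weight enumerators at complex points [7]. Real functions of the Hamming weight occur in the states of Farhi and Jordan [8] and in decoded quantum interferometry [9]. For the latter, output probabilities are efficiently computable, which obstructs the usual hardness arguments [10]. In our setting the weighting is nonnegative, non-increasing and fixed up to scale. We know of no earlier sampling lower bound for such filters on stabilizer inputs.

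Section II introduces the inputs, the filters and the classical competitor. Section III gives two samplers and two hardness mechanisms and combines them into the classification. Section IV applies it to standard windows, and Sec. V concludes. The longer proofs are in the appendices.

## II. Framework

### A. Code States and Low-Pass Filters

Let $A$ be a binary matrix with $n$ columns and let $C=\ker A\subseteq\mathbb F_2^n$. The *code state* is
$$|C\rangle=|C|^{-1/2}\sum_{x\in C}|x\rangle .$$
Its distribution $p$ is uniform on $C$ and can be sampled by Gaussian elimination. Its spectrum $\hat a(k)$, obtained by a layer of Hadamard gates, is the uniform superposition over the dual code $\{A^{T}y\}$. Neither basis contains a phase or even a sign.

A filter maps $\hat a(k)$ to $g(k)\hat a(k)$ and succeeds with probability $p_{\rm succ}=\sum_k|g(k)\hat a(k)|^2$. Transforming back and measuring yields the distribution $p_g$. We consider the stretched families of Ref. [3],
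$$g(k)=G(|k|/\sigma),$$
where $|k|$ is the Hamming weight and $\sigma>0$ is the passband scale.

**Definition 1 (Profiles).** A *profile* is a non-increasing function $G:[0,\infty)\to[0,1]$ with $G(0)=G(0^+)=1$ and $G(\infty)=0$. Put $Q(\lambda)=G(-\ln\lambda)$ for $\lambda\in[0,1]$. The profile is

- *completely monotone* if $G(u)=\int e^{-\beta u}\,d\mu(\beta)$ for a probability measure $\mu$ on $(0,\infty)$;
- *smooth* if $Q$ is $C^\infty$ on $[0,1]$;
- *piecewise smooth* if $[0,1]$ splits into finitely many intervals, inside each of which $Q$ agrees with a function that is $C^\infty$ on the closed interval.

Passing to $Q$ only adds a regularity condition at $u=\infty$. The Gaussian and all compactly supported profiles meet it.

Write $w(y)=|A^Ty|$ and $\chi_s(y)=(-1)^{s\cdot y}$. As shown in Appendix A, $p_g$ is uniform on each coset of $C$. The syndrome $s=Ax$ has probability $\varphi(s)^2/p_{\rm succ}$, where
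$$\varphi(s)=\mathbb E_y\big[\chi_s(y)\,G(w(y)/\sigma)\big],\qquad p_{\rm succ}=\mathbb E_y\big[G(w(y)/\sigma)^2\big].\tag{1}$$
Averages over bits are always uniform. We specify $A$ by a list of $n$ linear forms in $y$, so that $w(y)$ counts the forms equal to one. Each variable then has its own syndrome bit.

Since $p_g$ is invariant under $C$, we have $p\star p_g=p_g$. Every kernel on the hypercube is symmetric, so the gap $\Phi_g$ and the phase certificate $C_g$ of Ref. [3] both vanish. Its simulability criterion therefore holds for every instance in this paper.

### B. The Classical Competitor

Fix a profile $G$ and a constant affordability threshold $p^\star>0$. A *$\delta$-sampler* is a Boolean circuit with random bits that receives $A$. Whenever $p_{\rm succ}\ge p^\star$, its output must be within total-variation distance $\delta$ of $p_g$. The circuit may depend on $n$, $\sigma$ and $\delta$, so no computability condition on $G$ is needed. Size bounds must be uniform in $\sigma$, and implied constants may depend on $G$ and $p^\star$. A quantum circuit solves this task with ${\rm poly}(n,\log(1/\delta))$ gates.

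Our reference problem is IQP sampling. An IQP circuit with $t$ gates on $m\le t$ qubits is given by distinct $s_1,\dots,s_t\in\mathbb F_2^m$ and angles $|\theta_j|\le\pi$. Its output distribution is
$$q_\theta(x)=\big|\mathbb E_y\,\chi_x(y)e^{i\theta(y)}\big|^2,\qquad \theta(y)=\sum_{j=1}^t\theta_j\chi_{s_j}(y).\tag{2}$$
In the language of Ref. [3], this is a pure phase filter applied to $|0\rangle$. It is conjectured to be hard to sample at small constant error [6], and the general simulators known to us have worst-case cost exponential in $t$ [11].

## III. Results

### A. Classical Samplers

The exponential profile gives the filter $(1-2\eta)^{|k|}$, whose impulse response is the distribution of independent bit flips at rate $\eta$. Both of our samplers build on this case.

**Proposition 1 (Classical samplers).**

(i) *If $G$ is completely monotone, it has $\delta$-samplers of size ${\rm poly}(n,\log(1/\delta))$.*

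(ii) *If $|G(u)-\sum_ic_ie^{-\beta_iu}|\le\delta\sqrt{p^\star}/3$ for all $u\ge0$, with real $c_i$ and $\beta_i\ge0$, then $G$ has $\delta$-samplers of size ${\rm poly}(n,1/\delta,\sum_i|c_i|)$.*

The proof is in Appendix A. The first sampler draws two noise strings and accepts if their syndromes agree. It accepts with probability exactly $p_{\rm succ}$, so it matches the post-selection cost of the quantum device. The second is an application of the standard sparsification argument [11].

### B. Programming the Hamming Weight

Because the profile is fixed, a lower bound must store the whole computation in $w(y)$. The Fourier coefficients of $w$, apart from the constant one, are never positive. One control bit lifts this restriction on half of the spectrum.

**Lemma 1 (Weight programming).** *Let $F(y)=\sum_{i=1}^{l}F_i\chi_{s_i}(y)$ with integers $|F_i|\le M$, where the $s_i$ may repeat, and put $W=lM$. There are $2W$ linear forms in $(y,c)$ whose total weight is $W+F(y)$ for $c=1$. For $c=0$ it is a function $J(y)\in[0,2W]$ that does not depend on the $F_i$.*

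*Proof.* Take $M+F_i$ copies of $c+s_i\cdot y$ and $M-F_i$ copies of $s_i\cdot y$. They contribute $M+F_i\chi_{s_i}(y)$ for $c=1$ and $M(1-\chi_{s_i}(y))$ for $c=0$. ∎

The branch $c=0$ contains the lowest frequencies, so the filter favors it. By Proposition 1, for some profiles it cannot be cancelled in any useful way. We now give two mechanisms that cancel it.

### C. Sign Changes

For a polynomial $f$ over $\mathbb F_2$, let ${\rm gap}(f)=\mathbb E_y(-1)^{f(y)}$.

**Proposition 2 (Exact cancellation).** *Let $G$ be a continuous profile that is not completely monotone. There is $p^\star>0$ such that for every $m\ge3$ there are $n={\rm poly}(m)$, $\sigma>0$, a syndrome $s^\star$ and a real $\zeta$ with $|\zeta|\ge2^{-{\rm poly}(m)}$ for which the following holds. A polynomial-size circuit maps every $f$ of degree at most three in $m$ variables to a code of length $n$ with*
$$p_{\rm succ}\ge p^\star,\qquad \varphi(s^\star)=\zeta\,{\rm gap}(f).$$
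*For the Gaussian one can take $p^\star=0.1$. The conclusion also holds for the ideal cutoff $G=\mathbf 1_{[0,1]}$ with $p^\star=0.1$.*

The proof is in Appendix B. It starts from the classical fact that the impulse response of such a profile is negative somewhere (cf. Ref. [12]). We make the unwanted branch independent of $f$ and tune $\sigma$ to a zero of its amplitude. A second parameter moves the useful branch without disturbing that zero, and we show that some position retains a signal. Sign changes have been used before to prove hardness of approximate counting [13].

### D. Edges

The signal in Proposition 2 may be exponentially small. A singularity of the profile gives a much larger one.

**Definition 2 (Edge).** A profile has an *edge of order $r\ge0$* at $u_0>0$ if two conditions hold for some $h_0\in(0,u_0/2)$.

- $G$ is $r$ times differentiable on $[0,h_0]$, on $[u_0-h_0,u_0)$ and on $(u_0,u_0+h_0]$.
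- $G^{(r)}$ has finite limits $G_0,G_-,G_+$ at $0^+,u_0^-,u_0^+$, and $\Gamma=G_--G_+\neq0$.

For $h\le h_0$, let $\omega(h)$ be the supremum of the deviation of $G^{(r)}$ from these limits within distance $h$ of the respective points.

**Proposition 3 (An edge simulates a phase filter).** *Let $G$ have an edge of order $r$. Let $\epsilon>0$ be sufficiently small and put $R=2+\lceil\sqrt t/\epsilon\rceil$. Choose an integer $d$, a power of two $\Lambda$ and $h\in(0,h_0]$ such that*
$$2R\le d\Lambda\le4R,\qquad \omega(h)\le\epsilon|\Gamma|/\Lambda,\qquad G(h)\ge0.9 .$$
*There are $n,\sigma\le(t/\epsilon)^{O(d)}/h$, determined by these parameters, and a circuit of size ${\rm poly}(n)$ that maps every IQP circuit with $t$ gates to a code of length $n$ such that:*

(i) *$p_{\rm succ}\ge0.4$;*

(ii) *a fixed pattern of syndrome bits, the herald, has probability $\Omega(\sigma^{-2r}\Lambda^{-2})$;*

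(iii) *given the herald, $m$ other syndrome bits are within total-variation distance $O(\epsilon)$ of $q_\theta$.*

The proof is in Appendix C. Heralding a flip on an idle qubit differentiates the profile, so $r$ idle qubits turn the edge into a step. The step reads the sign of a programmed polynomial, which reproduces $d$ periods of $\cos\theta$. The choice $d=1$ gives codes of polynomial length. The choice $\Lambda=1$ gives a herald of constant probability when $r=0$. It uses that $\theta$ typically ranges over only $O(\sqrt t)$ periods, an idea from polynomial approximations of parity [14,15].

### E. Classification of Low-Pass Filters

**Theorem 1 (Classification).** *Let $G$ be a profile acting on code states.*

**(I) Exponentially small error.** *Let $G$ be continuous.*

- *If $G$ is completely monotone, it has $\delta$-samplers of size ${\rm poly}(n,\log(1/\delta))$ at every threshold.*
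- *Otherwise, there is a constant threshold at which such samplers would collapse the polynomial hierarchy to its third level.*

**(II) Inverse-polynomial error.** *Let $G$ be piecewise smooth and $p^\star\le0.4$.*

- *If $G$ is smooth, it has $\delta$-samplers of size ${\rm poly}(n)\exp(O_\gamma(\delta^{-\gamma}))$ for every $\gamma>0$. For the Gaussian the size is ${\rm poly}(n,1/\delta)$.*
- *Otherwise, it has $\delta$-samplers of size ${\rm poly}(n,1/\delta)$ if and only if all IQP circuits can be sampled to error $\delta$ by classical circuits of size ${\rm poly}(t,1/\delta)$.*

**(III) Constant error.** *Let $p^\star\le0.4$.*

- *If $G$ is continuous, it has $\delta$-samplers of size ${\rm poly}(n)$ for every fixed $\delta>0$.*
- *Otherwise, such samplers would give, for every fixed error, classical circuits of size $2^{O(\sqrt t\log t)}$ that sample all IQP circuits with $t$ gates.*

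Appendix D derives the theorem from the three propositions. For $\delta=1/{\rm poly}(n)$, the smooth case of (II) costs $2^{n^{o(1)}}$. It therefore differs from the non-smooth case provided IQP sampling requires size $2^{t^{\Omega(1)}}$.

## IV. Examples

### A. Standard Windows

The table applies Theorem 1 and Proposition 2 to common profiles. "Hard" is conditional on the assumption in the corresponding part of the theorem.

| Filter | $G(u)$ | Constant error | Error $1/{\rm poly}(n)$ | Error $2^{-{\rm poly}(n)}$ |
|---|---|---|---|---|
| Bit-flip | $e^{-u}$ | classical | classical | classical |
| Gaussian | $e^{-u^2/2}$ | classical | classical | hard |
| Hann | $\cos^2(\pi u/2)\mathbf 1_{u\le1}$ | classical | IQP-complete | hard |
| Bartlett | $\max(1-u,0)$ | classical | IQP-complete | hard |
| Ideal | $\mathbf 1_{u\le1}$ | hard | IQP-complete | hard |

The last three profiles have edges of order two, one and zero at $u_0=1$.

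### B. Gaussian Low-Pass

For the Gaussian, the sign change already occurs on two qubits. Filtering $|00\rangle$ gives the outcome $11$ the unnormalized amplitude
$$\tfrac14(1-2x+x^4),\qquad x=e^{-1/(2\sigma^2)} .$$
This is positive for small $\sigma$ and negative for large $\sigma$, with a zero near $\sigma=0.91$. Proposition 2 enlarges the two qubits to repetition blocks and hides a counting problem at the zero. The resulting instances are affordable at the threshold $p^\star=0.1$ used in the numerical experiments of Ref. [3].

## V. Discussion and Conclusion

We have classified low-pass filters on inputs that carry no phase and no sampling hardness. Under the stated assumptions, a filter of fixed shape and constant success probability can create a separation. A window with an edge is as hard to simulate as all phase filters of the form (2). The distinction between magnitude and phase thus does not determine computational power. Nor does $\Phi_g=0$ imply simulability, since the kernel that reproduces the output can be as hard to sample as the output itself.

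The affordability argument of Ref. [3] is unaffected. Our hard inputs are broadband and their passband grows with $n$, so they belong to the hypercube analogue of its second cell. Our results concern the origin of a separation within that cell.

The results have several limitations. They are proved on $\mathbb Z_2^n$ only, and they allow any affordable $\sigma$, not just the smallest. The hard codes are engineered, and we do not claim that they arise in training or help a model generalize. Part (I) uses a finely tuned $\sigma$ and an accuracy beyond experimental reach. Part (III) needs a stronger assumption than superpolynomial hardness of IQP sampling.

Two questions remain. One is whether the ideal cutoff is IQP-hard at constant error under a polynomial reduction. The other is how part (II) extends to profiles that are not piecewise smooth.

## Appendix A: Syndromes and Classical Samplers

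*Derivation of Eq. (1).* For uniform $y$, the frequency $A^Ty$ is uniform on the dual code. This gives the formula for $p_{\rm succ}$. It also shows that the filtered amplitude at $x$ is proportional to
$$\mathbb E_y\big[g(A^Ty)(-1)^{x\cdot A^Ty}\big]=\varphi(Ax).$$
The function $\varphi$ vanishes outside the range of $A$, and $\sum_s\varphi(s)^2=p_{\rm succ}$ by Parseval's theorem.

Define the impulse response $\kappa$ by $g(k)=\sum_e\kappa(e)(-1)^{k\cdot e}$. Inserting this in Eq. (1) gives
$$\varphi(s)=\sum_{e:\,Ae=s}\kappa(e).\tag{A1}$$

We also use a stability bound. For nonzero vectors $\psi,\psi'$, the distributions proportional to $|\psi|^2$ and $|\psi'|^2$ satisfy
$${\rm TV}\le\|\psi-\psi'\|/\|\psi\|.\tag{A2}$$
Indeed, the left side is at most the trace distance of the normalized states. That distance is the sine of their angle, which is at most the right side.

*Proof of Proposition 1.* It suffices to sample the syndrome, since Gaussian elimination then gives a uniform element of its coset.

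(i) The filter $e^{-\beta|k|/\sigma}$ has as impulse response the bit-flip distribution with $1-2\eta=e^{-\beta/\sigma}$. Hence $\kappa$ is a probability distribution. Draw $e,e'\sim\kappa$ independently and output $Ae$ if $Ae=Ae'$. By Eq. (A1), this outputs $s$ with probability $\varphi(s)^2$.

The value $\kappa(e)$ depends only on $|e|$, so the circuit stores $n+1$ rounded probabilities. With $O(\log(1/\delta)/p^\star)$ trials and $O(\log(n/\delta))$ bits of precision, the total error is at most $\delta$.

(ii) Let $\tilde\kappa$ and $\tilde\varphi$ belong to the approximating filter, and put $B=\sum_i|c_i|$. Then $\|\tilde\kappa\|_1\le B$, and $\|\tilde\varphi-\varphi\|\le\delta\sqrt{p^\star}/3$ by Parseval's theorem. Draw $e_1,\dots,e_S$ independently from $|\tilde\kappa|/\|\tilde\kappa\|_1$ and form
$$\varphi'(s)=\frac{\|\tilde\kappa\|_1}{S}\sum_{j:\,Ae_j=s}{\rm sgn}\,\tilde\kappa(e_j).$$
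By Eq. (A1), $\mathbb E\varphi'=\tilde\varphi$, and independence gives $\mathbb E\|\varphi'-\tilde\varphi\|^2\le B^2/S$.

Output $s$ with probability proportional to $\varphi'(s)^2$, or arbitrarily if $\varphi'=0$. For $S=\lceil9B^2/(\delta^2p^\star)\rceil$, Eq. (A2) and $\|\varphi\|\ge\sqrt{p^\star}$ bound the error by $2\delta/3$. The remaining $\delta/3$ covers rounding. ∎

## Appendix B: Proof of Proposition 2

### 1. A negative amplitude

We claim that there are $1\le j\le q$ and $h_->0$ such that
$$\alpha_0(h)=\mathbb E_{v\in\mathbb F_2^q}\big[(-1)^{v_1+\dots+v_j}G(h|v|)\big]$$
is negative at $h_-$.

Let $T_h$ denote translation by $h$, and put $E=(1+T_h)/2$ and $O=(1-T_h)/2$. Then $\alpha_0(h)=(O^jE^{q-j}G)(0)$. Suppose that all these numbers are nonnegative. This is automatic for $j=0$. The operator
$$1-T_h^b=(E+O)^b-(E-O)^b$$
is a polynomial in $E$ and $O$ with nonnegative coefficients. Hence $\big((1-T_h^b)^jE^qG\big)(0)\ge0$ for all $b,j,q$.

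Fix $H>0$ and $u\ge0$, take $h=H/b$ and $q=\lfloor2u/h\rfloor$, and let $b\to\infty$. The operator $E^q$ averages over a shift that converges to $u$ in probability. Since $G$ is bounded and continuous, $(1-T_H)^jG(u)\ge0$.

By the finite-difference form of Bernstein's theorem [16], a bounded continuous function satisfying these inequalities for all $j,H,u$ is the Laplace transform of a positive measure. Thus $G$ is completely monotone, a contradiction.

Fix such $q,j,h_-$. Separating the term $v=0$ gives
$$\alpha_0(h)\ge2^{-q}-G(h).\tag{B1}$$
We can therefore fix $h_+>h_-$ with $\alpha_0(h_+)\ge2^{-q-1}$.

### 2. The code

Write $f=\sum_{i=1}^\nu f_im_i(y)$, where the $m_i$ are all multilinear monomials of degree at most three. Introduce bits $z_1,\dots,z_{\nu-1}$, $v_1,\dots,v_q$ and $c$. Over $\mathbb F_2$, define
$$b_i=f_im_i(y)+z_i\quad(i<\nu),\qquad b_\nu=f_\nu m_\nu(y)+\sum_{i<\nu}z_i+v_1 .$$
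For fixed $y$, the map $(z,v_1)\mapsto b$ is a bijection, and
$$(-1)^{v_1}=(-1)^{f(y)}(-1)^{|b|}.\tag{B2}$$

Put $F=-4\sum_i(-1)^{b_i}=8|b|-4\nu$. A $\pm1$-valued function of three bits has Fourier coefficients in $\frac14\mathbb Z\cap[-1,1]$. Hence $F$ is an integer combination of a list of $8\nu$ characters, with coefficients bounded by $4$. The list does not depend on $f$. Lemma 1 applies with $W=32\nu$.

Let $L=8KW$ for a constant integer $K\ge1$, and let $D\ge0$ be an integer. Both are chosen below. The code consists of

- the $2W$ forms of Lemma 1;
- $L/2$ copies of $v_1$ and $L/2$ copies of $v_1+c$;
- $L$ copies of each of $v_2,\dots,v_q$;
- $D$ copies of $c$.

With $w_0=W-4\nu+L/2\le L$, its weight is
$$w=\begin{cases}L|v|+J(y,z,v_1),&c=0,\\ w_0+D+8|b|+L(v_2+\dots+v_q),&c=1.\end{cases}$$
Since $J\ge8|z|$, these inputs are broadband: the probability of any fixed range of weights tends to zero.

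Let $s^\star$ have ones exactly at $v_1,\dots,v_j$, and set $\sigma=L/h$. Write $g(w)=G(w/\sigma)$ and $(Tg)(w)=g(w+1)$. Equations (1) and (B2) give
$$\varphi(s^\star)=\tfrac12\alpha(h)+\tfrac12\,{\rm gap}(f)\,(\mathcal Bg)(w_0+D),\tag{B3}$$
where
$$\alpha(h)=\mathbb E\big[(-1)^{v_1+\dots+v_j}G(h|v|+hJ/L)\big],$$
$$\mathcal B=\Big(\frac{1-T^8}2\Big)^{\nu}\Big(\frac{1-T^L}2\Big)^{j-1}\Big(\frac{1+T^L}2\Big)^{q-j}.$$
The function $\alpha$ depends on neither $f$ nor $D$.

### 3. Choice of the passband

For $h\le h_+$ we have $hJ/L\le h_+/(4K)$. Since $G$ is uniformly continuous, we can choose $K$, independently of $m$, so that $G(h_+/(4K))\ge0.9$ and
$$|\alpha(h)-\alpha_0(h)|\le\tfrac12\min\{|\alpha_0(h_-)|,\,2^{-q-1}\}\qquad(h\le h_+).$$
Then $\alpha(h_-)<0<\alpha(h_+)$. By continuity, we can fix $h\in(h_-,h_+)$ with $\alpha(h)=0$.

At this point $\alpha_0(h)\le2^{-q-2}$, so Eq. (B1) gives
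$$G(h)\ge2^{-q-1}.\tag{B4}$$
The event $c=0$, $v=0$ shows that $p_{\rm succ}\ge0.81\cdot2^{-q-1}$. We take $p^\star=0.4\cdot2^{-q}$.

For the Gaussian, Sec. IV B allows $q=j=2$, so $p^\star=0.1$. For the ideal cutoff take $q=j=K=1$ and $h=h_-=1/4$. The whole branch $c=0$ is then in the passband, so $\alpha(h)=0$ and $p_{\rm succ}\ge1/2$. Equation (B4) holds as well, and the rest of the proof does not use continuity.

### 4. Choice of the offset

It remains to find $D\le{\rm poly}(m)$ with $|(\mathcal Bg)(w_0+D)|\ge2^{-{\rm poly}(m)}$.

Consider the nonnegative, non-increasing sequence $x_i=g(w_0+2Li)$. By Eq. (B4) and $w_0\le L$, we have $x_0\ge2^{-q-1}$. Since $x_i\le G(2h_-i)$, there is $i_0\ge1$, independent of $m$, with $x_{i_0}\le2^{-q-3}$.

Let $N=\nu+q-1$ be the number of factors of $\mathcal B$, and put $I=i_0N^2$. Let $\tau=\max_{0\le i\le I}|\Delta^Nx_i|$, where $\Delta$ is the forward difference. Let $\Pi$ be the polynomial of degree less than $N$ that interpolates $x_0,\dots,x_{N-1}$. Newton's remainder formula gives, for $i\le I$,
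$$|x_i-\Pi(i)|=\Big|\sum_{l=0}^{i-N}\binom{i-1-l}{N-1}\Delta^Nx_l\Big|\le\binom iN\tau\le2^I\tau .$$

We test the sequence at squares, as in the dual polynomial for OR [17]:
$$\Sigma=\sum_{l=-N}^{N}(-1)^l\,\frac{\binom{2N}{N+l}}{\binom{2N}{N}}\,x_{i_0l^2}.$$
Replacing $x$ by $\Pi$ gives zero, because $\Pi(i_0l^2)$ has degree less than $2N$ in $l$. Hence $|\Sigma|\le(2N+1)2^I\tau$. On the other hand, the terms alternate in sign and their moduli do not increase with $|l|$. Thus $\Sigma\ge x_0-2x_{i_0}\ge2^{-q-2}$. Together these bounds give $\tau\ge2^{-O(N^2)}$.

Each factor of $\mathcal B$ divides $1-T^{2L}$. The quotient has degree at most $2L$, and its coefficients have absolute sum at most $L$. Therefore $(1-T^{2L})^N=U(T)\,\mathcal B$, where $U$ has degree at most $2LN$ and absolute coefficient sum at most $L^N$. It follows that
$$\max_{0\le D\le2L(I+N)}|(\mathcal Bg)(w_0+D)|\ge\tau L^{-N}\ge2^{-{\rm poly}(m)}.$$
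Fix a maximizing $D$. Both $D$ and $\sigma$ depend only on $G$ and $m$, and $n=2W+qL+D={\rm poly}(m)$. Equation (B3) now gives the claim. ∎

## Appendix C: Proof of Proposition 3

### 1. A polynomial whose sign averages to a cosine

Let $P$ be a power of two in $[4t/\epsilon,8t/\epsilon)$. Round $P\theta_j/2\pi$ to the nearest integer $H_j$, and put $H(y)=\sum_jH_j\chi_{s_j}(y)$. Then
$$|\theta(y)-2\pi H(y)/P|\le\epsilon,\qquad \mathbb E_yH(y)^2\le tP^2/4 .$$
Call $y$ *typical* if $|H(y)|\le(R-2)P$. By Markov's inequality, atypical $y$ have probability at most $\epsilon^2/4$.

Introduce an *address* consisting of two bits $b_1,b_2$ and binary integers $z\in[0,P)$ and $\ell\in[0,\Lambda)$. Define
$$X=H(y)-\tfrac P4(b_1+2b_2),$$
$$\rho_z=\tfrac12+\max\{x\in\{0,\dots,P/2\}:P\cos^2(\pi x/P)>z\}.$$
Then $0<\rho_z<P/2$. For an integer $x\in[0,P/2]$, the number of $z$ with $x<\rho_z$ is $\lceil P\cos^2(\pi x/P)\rceil$. Put
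$$F_0=\prod_{i=0}^{d-1}\Big[4\big(X-P(d\ell+i-R)\big)^2-4\rho_z^2\Big].$$

Every factor is an odd integer. It is negative exactly when $X$ is within $\rho_z$ of $P(d\ell+i-R)$. Since $\rho_z<P/2$, this happens for at most one pair $(\ell,i)$. Hence $\mathbb E_\ell\mathbf 1[F_0<0]\le1/\Lambda$ for every $y$.

For typical $y$, the multiples of $P$ nearest to $X$ are among these centers, because $d\Lambda\ge2R$. Thus
$$\mathbb E_{z,\ell}\,\mathbf 1[F_0<0]=\frac1\Lambda\Big[\frac{1+\cos(2\pi X/P)}2+O(1/P)\Big].$$
Let $\Psi(y,b_1)=\cos(\theta(y)-\pi b_1/2)$. Averaging over $b_2$ with a sign removes the constant term:
$$\mathbb E_{b_2,z,\ell}\big[(-1)^{b_2}\mathbf 1[F_0<0]\big]=\frac1{2\Lambda}\big(\Psi+O(\epsilon)\big).\tag{C1}$$
Here the error is measured in the $L^2$ norm over uniform $(y,b_1)$, and it includes the atypical $y$.

### 2. The code

For a fixed address, $F_0$ is an integer combination of $(t+1)^{2d}$ products of the $\chi_{s_j}$, with coefficients bounded by $(t/\epsilon)^{O(d)}$. Expanding the dependence on the address in characters introduces the denominator $4P\Lambda$. Hence
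$$F=4P\Lambda(r+1)F_0$$
satisfies the hypotheses of Lemma 1, with $W=(t/\epsilon)^{O(d)}$ chosen independently of the IQP circuit. Moreover, $r+1\le|F|\le W$ everywhere.

To the forms of Lemma 1 add $D=\lceil u_0(2W+r)/h\rceil$ copies of $c$, and one copy of each of $r$ new bits $v_1,\dots,v_r$. Set $\sigma=(D+W)/u_0$. Then $n,\sigma=O(W/h)$ and $(2W+r)/\sigma\le h$. The weight is
$$w=\begin{cases}J+|v|,&c=0,\\ \sigma u_0+F+|v|,&c=1.\end{cases}$$
The branch $c=0$ gives $p_{\rm succ}\ge G(h)^2/2\ge0.4$, which is (i). The list in Lemma 1 contains every character of the address, so $J\ge4P\Lambda$ unless the address is zero. These inputs are therefore broadband as well.

### 3. The herald

The herald requires the syndrome bits of $b_2,v_1,\dots,v_r$ to be one, and those of $z,\ell,c$ to be zero. By Eq. (1), $\varphi$ restricted to the herald is the Fourier transform of
$$\Xi(y,b_1)=\mathbb E_{b_2,z,\ell,c,v}\big[(-1)^{b_2+|v|}G(w/\sigma)\big].$$

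Let $w'=w-|v|$. The interval $[w'/\sigma,(w'+r)/\sigma]$ lies in

- $[0,h]$ if $c=0$;
- $[u_0-h,u_0)$ if $c=1$ and $F<0$;
- $(u_0,u_0+h]$ if $c=1$ and $F>0$.

By the mean value theorem for finite differences, there is $\xi$ in this interval with
$$\mathbb E_v\big[(-1)^{|v|}G((w'+|v|)/\sigma)\big]=(-2\sigma)^{-r}G^{(r)}(\xi).$$
Up to an error $\omega(h)$, the derivative equals $G_0$ for $c=0$ and $G_++\Gamma\,\mathbf 1[F<0]$ for $c=1$. The sign $(-1)^{b_2}$ cancels $G_0$ and $G_+$. Using Eq. (C1) and $\omega(h)\le\epsilon|\Gamma|/\Lambda$, we obtain
$$\Xi=(-2\sigma)^{-r}\frac{\Gamma}{4\Lambda}\big(\Psi+O(\epsilon)\big)\tag{C2}$$
in $L^2$. The herald has probability $\|\Xi\|^2/p_{\rm succ}\ge\|\Xi\|^2$, and $\|\Psi\|^2=1/2$. This proves (ii).

Finally, Parseval's theorem in the variable $b_1$ gives
$$\sum_{x'\in\mathbb F_2}\hat\Psi(x,x')^2=\tfrac12\big(\mathbb E_y\chi_x\cos\theta\big)^2+\tfrac12\big(\mathbb E_y\chi_x\sin\theta\big)^2=\tfrac12q_\theta(x).$$
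The distribution proportional to $\hat\Psi^2$ thus has marginal $q_\theta$ on the syndrome bits of $y$. Equations (C2) and (A2) prove (iii). ∎

## Appendix D: Proof of Theorem 1

We use two standard facts. First, a polynomial of degree $d$ that is bounded by a constant on $[0,1]$ has absolute coefficient sum $2^{O(d)}$, as its Chebyshev expansion shows. Second, suppose an event has probability at least $\pi_0$. Then $O(\log(1/\epsilon)/\pi_0)$ runs of a sampler with error $\epsilon\pi_0$ sample the conditional distribution to error $O(\epsilon)$.

### 1. Part (I)

The upper bound is Proposition 1(i). For the lower bound we use the zero-testing argument of Ref. [18].

In Proposition 2, the syndrome $s^\star$ has probability zero if ${\rm gap}(f)=0$. Otherwise $|{\rm gap}(f)|\ge2^{-m}$, and the probability is at least $\pi_0=\zeta^24^{-m}\ge2^{-{\rm poly}(m)}$. A sampler with $\delta=\pi_0/4$ would have size ${\rm poly}(m)$. It would produce $s^\star$ with probability at most $\pi_0/4$ in the first case and at least $3\pi_0/4$ in the second.

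The Goldwasser–Sipser protocol [19] distinguishes set sizes that differ by a factor of two in $\mathsf{AM}$. Applied to the random strings that produce $s^\star$, it places the problem "${\rm gap}(f)\ne0$" in $\mathsf{AM}/{\rm poly}=\mathsf{NP}/{\rm poly}$.

For cubic $f$ this problem is $\mathsf{coC_=P}$-complete [20], and $\mathsf{PH}\subseteq\mathsf{BP}\cdot\mathsf{coC_=P}$ [21]. Thus $\mathsf{coNP}\subseteq\mathsf{NP}/{\rm poly}$, which collapses the hierarchy to its third level [22].

### 2. Part (II)

*Smooth profiles.* By Jackson's theorem, $Q$ has uniform $\epsilon$-approximations of degree $O_\gamma(\epsilon^{-\gamma})$ for every $\gamma>0$. Substitute $\lambda=e^{-u}$ and apply Proposition 1(ii).

For the Gaussian, put $a^2=128\ln(1/\epsilon)$ and $z=1-e^{-u/a}$, so that
$$G=\exp\!\big(-\tfrac12a^2\ln^2(1-z)\big).$$
This is at most $\epsilon$ for $z\in[1/8,1]$. On the complex disk $|z|\le1/2$ it is analytic and bounded by $e^{a^2/2}$. By Cauchy's estimates, a Taylor polynomial of degree $O(a^2)$ is within $\epsilon$ of $G$ on $[0,1/4]$ and is bounded by $e^{O(a^2)}$ on $[0,1]$.

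Multiply it by the polynomial $\Pr[{\rm Bin}(K,z)\le3K/16]$, which takes values in $[0,1]$. By Hoeffding's inequality, this factor is within $e^{-K/128}$ of one on $[0,1/8]$ and of zero on $[1/4,1]$. For a suitable $K=O(a^2)$, the product is within $3\epsilon$ of $G$ on all of $[0,1]$. It has degree $O(\log(1/\epsilon))$ in $e^{-u/a}$, so its coefficient sum is ${\rm poly}(1/\epsilon)$. Proposition 1(ii) applies.

*From the filter to IQP.* Let $G$ be piecewise smooth but not smooth. If all one-sided derivatives, including those of order zero, agreed at every break point, monotonicity would make $G$ continuous there and hence smooth. So $G$ has an edge, and $\omega(h)=O(h)$.

Apply Proposition 3 with $d=1$, a power of two $\Lambda\in[2R,4R)$ and $h=\Theta(\epsilon/\Lambda)$. The length and the inverse herald probability are ${\rm poly}(t/\epsilon)$. A filter sampler of size ${\rm poly}(n,1/\delta)$ therefore gives an IQP sampler of size ${\rm poly}(t,1/\epsilon)$ and error $O(\epsilon)$.

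*From IQP to the filter.* Let $L$ be a power of two in $(n,2n]$. Introduce binary integers $\ell,j\in[0,L)$ and a bit $b$, and put
$$\theta(y,\ell,j,b)=\frac{2\pi\ell\,(w(y)-j)}L+(-1)^b\arccos G(j/\sigma).$$
This phase has $O(n\log n)$ Fourier terms, so it defines an IQP circuit of that size. Averaging over $\ell$ forces $j=w(y)$, and hence
$$\mathbb E_{\ell,j,b}\,e^{i\theta}=G(w(y)/\sigma)/L .$$
The outcome zero on the new qubits has probability $p_{\rm succ}/L^2$. Conditioned on it, the remaining qubits have the syndrome distribution of Eq. (1). An IQP sampler of size ${\rm poly}(t,1/\delta)$ thus gives a filter sampler of size ${\rm poly}(n,1/\delta)$.

### 3. Part (III)

If $G$ is continuous, then $Q$ is continuous on $[0,1]$. Weierstrass' theorem supplies the approximation required by Proposition 1(ii), with coefficients independent of $n$ and $\sigma$.

Otherwise, monotonicity implies that $G$ has a jump at some $u_0>0$. This is an edge of order zero with $\omega(h)\to0$ as $h\to0$. Fix $\epsilon$ and apply Proposition 3 with $\Lambda=1$, $d=2R$ and a constant $h$. Then $n=2^{O(\sqrt t\log t)}$ and the herald has constant probability. A constant number of runs of a sampler with small constant $\delta$ samples $q_\theta$ to error $O(\epsilon)$. The total size is ${\rm poly}(n)=2^{O(\sqrt t\log t)}$. ∎

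## References

[1] V. Belis, J. Bowles, R. Gupta, E. Peters and M. Schuld, *Spectral methods: crucial for machine learning, natural for quantum computers?*, arXiv:2603.24654.

[2] A. Huang et al., *Spectral Born machines: classically trainable quantum generative models for discrete data*, arXiv:2607.06675.

[3] M. Roth, *Classical limits of spectral filtering in quantum generative models*, arXiv:2608.14169.

[4] D. Shepherd and M. J. Bremner, Proc. R. Soc. A **465**, 1413 (2009).

[5] M. J. Bremner, R. Jozsa and D. J. Shepherd, Proc. R. Soc. A **467**, 459 (2011).

[6] M. J. Bremner, A. Montanaro and D. J. Shepherd, Phys. Rev. Lett. **117**, 080501 (2016).

[7] M. N. Vyalyi, *Hardness of approximating the weight enumerator of a binary linear code*, arXiv:cs/0304044.

[8] E. Farhi and S. P. Jordan, *Efficiently constructing a quantum uniform superposition over bit strings near a binary linear code*, arXiv:2404.16129.

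[9] S. P. Jordan et al., *Optimization by decoded quantum interferometry*, arXiv:2408.08292.

[10] K. Marwaha, B. Fefferman, A. Gheorghiu and V. Havlicek, *On the complexity of decoded quantum interferometry*, arXiv:2509.14443.

[11] S. Bravyi, D. Browne, P. Calpin, E. Campbell, D. Gosset and M. Howard, Quantum **3**, 181 (2019).

[12] J. Bretagnolle, D. Dacunha-Castelle and J.-L. Krivine, Ann. Inst. H. Poincaré B **2**, 231 (1966).

[13] L. A. Goldberg and M. Jerrum, SIAM J. Comput. **43**, 1921 (2014).

[14] J. Aspnes, R. Beigel, M. Furst and S. Rudich, Combinatorica **14**, 135 (1994).

[15] J. Alman and R. Williams, *Probabilistic rank and matrix rigidity*, STOC 2017.

[16] R. L. Schilling, R. Song and Z. Vondraček, *Bernstein Functions*, 2nd ed. (De Gruyter, 2012), Ch. 4.

[17] R. Špalek, *A dual polynomial for OR*, arXiv:0803.4516.

[18] K. Fujii et al., Phys. Rev. Lett. **120**, 200502 (2018).

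[19] S. Goldwasser and M. Sipser, *Private coins versus public coins in interactive proof systems*, STOC 1986.

[20] A. M. Dalzell, A. W. Harrow, D. E. Koh and R. L. La Placa, Quantum **4**, 264 (2020).

[21] S. Toda and M. Ogiwara, SIAM J. Comput. **21**, 316 (1992).

[22] C. K. Yap, Theor. Comput. Sci. **26**, 287 (1983).
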